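# Long-Tailed Nonlinear ICA with Arbitrary Bi-Lipschitz Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) cannot recover sources from i.i.d. data without further restrictions. Bounded distortion is a natural restriction, but its known guarantees are informative only near an isometry. We determine what can be recovered at arbitrary distortion. First, if the sources have long-tailed densities, every bi-Lipschitz transformation with independent outputs recovers each source up to a bounded factor and a bounded additive error, uniformly over the latent space. The theorem allows unknown source laws, nuisance variables, noise and approximate independence. It implies that the top-ranked examples of each source are recovered exactly, with probability tending to one. Second, we show that the threshold lies at exponential decay. For two or more sources with tails $\exp(-|t|^{\beta_i})$, the guarantee holds if and only if every $\beta_i<1$. In particular, it fails for Laplace sources.

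## 1 Introduction

Independent component analysis is a basic model of unsupervised representation learning. Data $X$ are generated from independent sources $S_1,\dots,S_d$ by an unknown mixing map $f$, and the learner seeks an encoder $g$ for which

$$Y=g(X)=h(S),\qquad h=g\circ f,\tag{1}$$

has independent coordinates. For invertible linear maps and non-Gaussian sources, the Darmois–Skitovich theorem forces $h$ to be a scaled permutation (Comon, 1994). For general nonlinear maps, independent outputs can be completely entangled (Hyvärinen & Pajunen, 1999; Locatello et al., 2019).

Auxiliary variables can restore identifiability (Hyvärinen et al., 2019). Without them, the problem is to find large function classes in which independence still determines the sources (Buchholz et al., 2022). Maps of bounded distortion are a natural candidate, since they need satisfy no algebraic or differential identity. Existing results treat them as perturbations of isometries (Buchholz & Schölkopf, 2024; Nelson et al., 2026) and become void when the distortion is large. This leaves a basic question open: *for which sources does independence separate the factors when $h$ is only known to be bi-Lipschitz?*

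We show that the answer is decided by the tails. Each long-tailed source is carried by its own output coordinate, whatever the distortion and whatever the law of the other latent variables (Theorem 3.2, Corollary 3.4). A source with an exponential or lighter tail can instead be spread over two independent outputs (Theorem 3.5). Together these results give an exact threshold (Corollary 3.6). Recovery is up to a bounded factor, and this ambiguity cannot be removed (Appendix B). It is nevertheless enough to determine top-ranked examples and causal directions exactly (Section 4).

### Related Work

**Restricting the mixing map.** Local isometries are identifiable (Horan et al., 2021), as are conformal maps (Buchholz et al., 2022), under conditions on the sources. The closest results to ours concern approximate isometries. Buchholz & Schölkopf (2024) obtain mean correlation at least $1-C\Theta^2$ for a particular encoder, where $\Theta$ measures the distance from a local isometry. Nelson et al. (2026) obtain error of order $\sqrt{L^2-1}$ times the latent diameter at distortion $L$. Both cover bounded sources, which we do not. Our theorem holds for every $L$ and every such encoder with independent outputs. Kivva et al. (2022) prove exact identifiability for piecewise affine maps. That class can approximate spurious solutions (Buchholz & Schölkopf, 2024), whereas our guarantee is stable under approximate independence.

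**Restricting the sources.** Barin-Pacela et al. (2024) recover quantized factors from discontinuities of the density, with an encoder that aligns these discontinuities with the axes. Manring & Huang (2026) use kinks in a known source density together with real analytic mixing. Our densities may be smooth and unknown. Student-$t$ and other sparse priors have been reported to help disentanglement (Mathieu et al., 2019; Hu et al., 2020), which is explained by their lack of rotational symmetry. Theorem 3.5 shows that this lack is insufficient at large distortion.

**Tails under transformations.** Heavy tails identify causal structure in linear and positively homogeneous models (Gnecco et al., 2021; Routh & Bai, 2026). We assume neither homogeneity nor regular variation. Jaini et al. (2020) and Liang et al. (2022) transfer tail bounds through Lipschitz maps, and Lemma A.1 makes a local comparison of this kind. Passing from a map to its action on a family of cones is familiar from quasi-isometric rigidity (Kleiner & Leeb, 1997), although we use no result from that theory.

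## 2 Bi-Lipschitz models for long-tailed sources

### 2.1 Nonlinear ICA with bounded distortion

Norms are Euclidean unless marked. For $L\ge1$, a map $h$ is $L$-bi-Lipschitz if

$$L^{-1}\|s-s'\|\le\|h(s)-h(s')\|\le L\|s-s'\|\quad\text{for all }s,s'.$$

Exact identifiability fails in this class, because a smooth positive density is preserved by many compactly supported flows. We therefore ask for the sign and order of magnitude of every source.

**Definition 2.1 (Coarse identifiability).** A vector $S\in\mathbb R^d$ of independent sources is *coarsely identifiable* if every bi-Lipschitz $h:\mathbb R^d\to\mathbb R^d$ for which $h(S)$ has independent coordinates satisfies, after a signed permutation of its outputs,

$$\sup_{s\in\mathbb R^d}\ \max_i\ |\operatorname{arsinh}h_i(s)-\operatorname{arsinh}s_i|<\infty .$$

Uniformity in $s$ is the substance of this definition. If $s_i$ is held fixed, then $h_i(s)$ must stay bounded however large the other sources become. An invertible linear map has this property only if it is a scaled permutation.

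We measure the dependence of a random vector $Y\in\mathbb R^m$ by

$$\varepsilon=\sup_B|\mathbb P(Y\in B)-Q(B)|,$$

where $Q$ is the product of the marginal laws of $Y$ and $B$ ranges over products of intervals. Independence is equivalent to $\varepsilon=0$.

### 2.2 Long and light tails

The first definition is a two-sided version of a standard class (Foss et al., 2013).

**Definition 2.2 (Long tails).** A positive continuous density $p$ on $\mathbb R$ is *long-tailed* if there is a finite nonincreasing function $\omega$ on $[0,\infty)$, tending to zero, such that

$$|\log p(x+u)-\log p(x)|\le\omega(|x|)\quad\text{whenever }|u|\le1 .$$

Such a density is bounded, so some $\kappa\ge2$ satisfies

$$\sup p\le\kappa p(0),\qquad \int_{-R}^Rp\le\kappa p(0)\log(2+R)\quad\text{for all }R>0 .$$

We call $(\omega,\kappa)$ a *profile* of $p$.

Examples include Student-$t$ densities and densities proportional to $\exp(-|t|^\beta)$ with $0<\beta<1$. No moments are required.

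**Definition 2.3 (Light tails).** A density $e^{-V}$ has a *regular light right tail* if there is a constant $C$ such that, for large $t$, the function $V$ is $C^2$, $V'(t)>0$ and $0\le tV''(t)\le CV'(t)$.

Examples include the Laplace, logistic and Gaussian densities.

## 3 Tail behavior of independent representations

We now state the main results, which are proved in Appendix A. The positive result needs less than an invertible model. It suffices that the long-tailed sources drive the representation, and can be read back from it, through Lipschitz maps.

**Assumption 3.1.** The vector $S\in\mathbb R^k$ has density $p(s)=\prod_ip_i(s_i)$, where each $p_i$ is long-tailed with profile $(\omega,\kappa)$. There are $L$-Lipschitz maps $\varphi:\mathbb R^k\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R^k$, with $\varphi(0)=0$ and $\psi\circ\varphi=\mathrm{id}$, such that

$$\|Y-\varphi(S)\|\le\zeta,\qquad \|\psi(Y)-S\|\le\xi .$$

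Here $(\zeta,\xi)$ is a pair of finite random variables independent of $S$, and some $\sigma>0$ satisfies $\mathbb P(\zeta\le\sigma)\ge\frac12$ and $\mathbb Ee^{\xi/\sigma}\le2$.

Finitely many long-tailed densities always share a profile, so their tails may differ. The main example is $Y=h(S,Z)$, where $h$ is $L$-bi-Lipschitz, $h(0)=0$, and $Z$ is any random vector independent of $S$. Take $\varphi=h(\cdot,0)$, $\zeta=L\|Z\|$ and $\xi=0$. For $\psi$, extend the first $k$ coordinates of $h^{-1}$ to $\mathbb R^m$ by Kirszbraun's theorem, which preserves the Lipschitz constant.

### 3.1 Recovery of long-tailed sources

Call each signed basis vector $a=\pm e_i$ a *half-axis*, and write $x[a]=\max\{\langle a,x\rangle,0\}$ for the corresponding rectified coordinate.

**Theorem 3.2 (Rigidity of long tails).** *Under Assumption 3.1, there is a constant $b=b(k,m,L,\sigma,\omega,\kappa)$ with the following property. Let $T\in(0,\infty]$, and suppose that $b\varepsilon\le p(s)$ whenever $\|s\|_\infty\le T$. Then there is an injection $\tau$ from the half-axes of $\mathbb R^k$ to those of $\mathbb R^m$ such that, for all $\|s\|\le T/b$,*

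$$L^{-1}s[a]-b\ \le\ \varphi(s)[\tau(a)]\ \le\ L\,s[a]+b\quad\text{for every half-axis }a,\tag{2}$$

*and $\varphi(s)[c]\le b$ for every half-axis $c$ outside the range of $\tau$. If $Y$ has independent coordinates, these bounds hold on all of $\mathbb R^k$.*

The same bounds relate $Y$ to $S$, with $b+\zeta$ in place of $b$. Nothing is assumed about the marginal laws of $Y$.

The proof counts the directions in which the law is locally flat. Near a point where $n$ sources are large and the rest vanish, a box of radius $R$ has at most about $R^n$ times the mass of a unit box. Independence factors this ratio over the outputs. Every output that varies substantially over such points contributes a factor of order $R$, so at most $n$ outputs can do so. Thus axes go to axes and orthants to orthants. A fixed-point argument then gives the lower bound in (2).

In an invertible model, the two tails of a source use the same output.

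**Proposition 3.3 (Pairing of tails).** *If $Y=h(S,Z)$ is as in the example above and $\varepsilon=0$, then the injection for $T=\infty$ satisfies $\tau(-a)=-\tau(a)$.*

**Corollary 3.4 (Coarse identifiability).** *In the setting of Proposition 3.3, after a signed permutation of the outputs, all $(s,z)$ satisfy*

$$\begin{aligned}|\operatorname{arsinh}h_i(s,z)-\operatorname{arsinh}s_i|&\le\log L+2b+L\|z\|&&(i\le k),\\ |h_j(s,z)|&\le b+L\|z\|&&(j>k).\end{aligned}$$

*In particular, every vector of independent long-tailed sources is coarsely identifiable.*

The Darmois–Skitovich theorem says that a source entering two independent linear forms is Gaussian. Corollary 3.4 is a nonlinear counterpart: a source with unbounded influence on two of the independent outputs is not long-tailed.

### 3.2 Failure at exponential tails

**Theorem 3.5 (Light tails can be mixed).** *Let $S_1,S_2$ be independent with positive densities $e^{-V_1},e^{-V_2}$, where the first has a regular light right tail. Suppose that, as $t\to\infty$, $V_2(t)\to\infty$ and the Lipschitz constant of $V_2$ on $[-t,t]$ is $O(V_1'(t))$. Then there is a bi-Lipschitz $h:\mathbb R^2\to\mathbb R^2$ that preserves the law of $(S_1,S_2)$ and satisfies*

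$$\liminf_{t\to\infty}\ t^{-1}\min\{h_1(t,0),h_2(t,0)\}>0 .$$

*Moreover, fix $\ell$ and draw $n$ independent samples. With probability tending to one, the sample with the largest $S_1$ is not among the $\ell$ largest or $\ell$ smallest for either output.*

The theorem applies to two Laplace sources, and to a Laplace or Gaussian source paired with a Student-$t$ source.

**Corollary 3.6 (Exact threshold).** *Let $d\ge2$ independent sources have densities proportional to $\exp(-(1+t^2)^{\beta_i/2})$, with $\beta_i>0$. They are coarsely identifiable if and only if $\max_i\beta_i<1$.*

## 4 Applications

### 4.1 Top-ranked examples

A learned feature is often interpreted through the examples on which it is largest. These examples are identified exactly.

**Corollary 4.1.** *Suppose Assumption 3.1 holds with $\varepsilon=0$. Fix $\ell$ and a half-axis $a$, and draw $n$ independent samples. With probability tending to one, the $\ell$ largest values of $\langle a,S\rangle$ and of $\langle\tau(a),Y\rangle$ occur at the same samples, in the same order.*

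### 4.2 Rank correlation at arbitrary distortion

For very heavy tails, the guarantee also controls typical samples.

**Corollary 4.2.** *Let the independent sources $S_i$ have densities proportional to $(1+t^2)^{-(1+\nu_i)/2}$, with $0<\nu_i\le1$. Let $h:\mathbb R^d\to\mathbb R^d$ be $L$-bi-Lipschitz, and suppose $Y=h(S)$ has independent coordinates. After a signed permutation of the outputs, the distribution functions $F_i$ of $S_i$ and $G_i$ of $Y_i$ satisfy*

$$\sup_s|G_i(h_i(s))-F_i(s_i)|\le C\nu_i,\qquad C=C(d,L).$$

*The Spearman correlation of $S_i$ and $Y_i$ is therefore at least $1-6C^2\nu_i^2$.*

Earlier error bounds vanish as the distortion tends to one. This bound vanishes at any fixed distortion as the tail index tends to zero.

### 4.3 Causal direction without additive noise

Let $X_1=S_1$ and $X_2=f(S_1,S_2)$, where the sources are independent and long-tailed and $S\mapsto X$ is bi-Lipschitz. Suppose the causal effect $f(\cdot,0)$ is unbounded. Then there is no reverse model: no bi-Lipschitz map $x\mapsto(x_2,g(x))$ makes $g(X)$ independent of $X_2$.

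Indeed, $f$ is unbounded along both $e_2$ and $-e_2$ by the bi-Lipschitz property, and along at least one of $\pm e_1$ by assumption. A reverse model would make $\tau$ send three half-axes into $\{e_1,-e_1\}$, contradicting injectivity.

### 4.4 Noise and finite samples

Let $X=f(S,Z)+N$ and $Y=g(X)+N'$, with $(Z,N,N')$ independent of $S$. Suppose $g$ is $L_g$-Lipschitz and $g\circ f$ is $L$-bi-Lipschitz, centered to vanish at the origin. If $\eta=L_g\|N\|+\|N'\|$ has an exponential moment, Assumption 3.1 holds with $\zeta=L\|Z\|+\eta$ and $\xi=L\eta$. This covers Gaussian observation noise and Gaussian encoder noise.

For a fixed encoder, $n$ held-out samples estimate $\varepsilon$ with error $O_P(n^{-1/2})$, because boxes form a Vapnik–Chervonenkis class. For a Student-$t$ source with $\nu$ degrees of freedom, Theorem 3.2 with $k=1$ applies out to a radius of order $\varepsilon^{-1/(1+\nu)}$. The independence hypothesis can therefore be checked from data over a range that grows polynomially with $n$.

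## 5 Conclusion

At arbitrary bounded distortion, independence separates long-tailed sources and fails to separate sources with regular exponential tails. Long tails thus play the role that non-Gaussianity plays in linear ICA.

The result has limits. The distortion bound is global, and we have not optimized the dependence of $b$ on the dimension. Irregular tails that satisfy neither Definition 2.2 nor Definition 2.3 are not classified. Finding an encoder with independent outputs efficiently is a separate problem.

## A Proofs

Through the proof of Theorem 3.2, constants depend only on $(k,m,L,\sigma,\omega,\kappa)$ unless indicated. Since $\psi\circ\varphi=\mathrm{id}$, the map $\varphi$ is $L$-bi-Lipschitz, so $L\ge1$ and $m\ge k$. Put

$$r=\sigma+L\sqrt k,\qquad c_0=\tfrac12e^{-k\omega(0)},\qquad B(y,\rho)=y+[-\rho,\rho]^m,\qquad q_j(x)=\mathbb P(|Y_j-x|\le r).$$

Thus $Q(B(y,r))=\prod_jq_j(y_j)$. We will take $b\ge1/c_0$, so that $\varepsilon\le c_0p(s)$ for $\|s\|_\infty\le T$.

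A *face* is a set of half-axes containing no opposite pair. For a face $A$ of $\mathbb R^k$, define the convex set

$$F_A(D)=\Big\{\sum_{a\in A}t_aa:\ D\le t_a\le T\Big\},\qquad F_\varnothing(D)=\{0\}.$$

**Lemma A.1.** *There is a constant $K\ge1$ such that for every $R\ge r$ some constant $D=D(R)$ has the following property. For every face $A$ and every $s\in F_A(D)$, we have $Q(B(\varphi(s),r))>0$ and*

$$q_j(x)\le Kq_j(\varphi_j(s))\quad\text{whenever }|x-\varphi_j(s)|\le R,\tag{3}$$

$$Q(B(\varphi(s),2R))\le KR^{|A|}\log^k(2+R)\;Q(B(\varphi(s),r)).\tag{4}$$

*Proof.* If $\|S-s\|_\infty\le1$ and $\zeta\le\sigma$, then $Y\in B(\varphi(s),r)$. By independence, this event has probability at least $2c_0p(s)$. Hence

$$Q(B(\varphi(s),r))\ge c_0p(s)\qquad(\|s\|_\infty\le T).\tag{5}$$

For $\delta>0$, choose $t_\delta$ with $\omega(t_\delta)\le\delta$. Move from $t$ to $t+u$ in unit steps, the last possibly shorter. At most $2t_\delta+1$ steps begin in $(-t_\delta,t_\delta)$, and every other step changes $\log p_i$ by at most $\delta$. Therefore

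$$p_i(t+u)\le C_\delta e^{\delta|u|}p_i(t).\tag{6}$$

Take $\delta=1/(2k\sigma)$ and condition on $\xi$. For every $x\in\mathbb R^k$,

$$\mathbb P(\|\psi(Y)-x\|_\infty\le1)\le\mathbb P(\|S-x\|_\infty\le1+\xi)\le C_\delta^k\,\mathbb E\big[(2+2\xi)^ke^{k\delta(1+\xi)}\big]p(x)\le Cp(x).$$

If $Y\in B(y,\rho)$, then $\|\psi(Y)-\psi(y)\|\le L\sqrt m\,\rho$. Integrating the last display over $\|x-\psi(y)\|_\infty\le L\sqrt m\,\rho+1$ gives

$$Q(B(y,\rho))\le C\,\mathbb P\big(\|S-\psi(y)\|_\infty\le L\sqrt m\,\rho+1\big)+\varepsilon.\tag{7}$$

Let $R'=2L\sqrt m\,R+1$, and choose $D\ge R'$ with $(R'+1)\,\omega(D-R')\le\log2$. Then $p_i(t+u)\le2p_i(t)$ for $|t|\ge D$ and $|u|\le R'$. Each coordinate of $s\in F_A(D)$ is zero or has modulus at least $D$. It follows that $p\le\kappa^kp(s)$ on $s+[-R',R']^k$, and that

$$\mathbb P(\|S-s\|_\infty\le R')\le(4R')^{|A|}\big(\kappa\log(2+R')\big)^{k-|A|}p(s).$$

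Together with (5), (7) and $\varepsilon\le c_0p(s)$, this proves (4).

For $y\in B(\varphi(s),R)$ and $\rho=r$, the cube in (7) has constant volume and lies in $s+[-R',R']^k$. Thus $Q(B(y,r))\le Cp(s)\le KQ(B(\varphi(s),r))$. Take $y$ equal to $\varphi(s)$ except in coordinate $j$, and cancel the other factors, which are positive by (5). This proves (3). In both bounds, $K$ is independent of $R$. ∎

**Lemma A.2.** *There are constants $D,b_1$ such that the following holds if $T\ge D$. For every face $A$ of $\mathbb R^k$, there is a face $A'$ of $\mathbb R^m$ with $|A'|\le|A|$ and*

$$\varphi(s)[c]\le b_1\quad\text{for all }s\in F_A(0)\text{ and all half-axes }c\notin A'.$$

*Proof.* Fix $R\ge r$ so large that $\theta=R/(2rK)$ satisfies

$$\theta^{\,n+1}>KR^n\log^k(2+R)\qquad(n=0,\dots,k).$$

In particular $\theta>1$. Let $D=D(R)$. Wherever $q_j(x)>0$, put

$$\rho_j(x)=\mathbb P(|Y_j-x|\le2R)/q_j(x)\ge1 .$$

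By (4),

$$\prod_j\rho_j(\varphi_j(s))<\theta^{|A|+1}\qquad(s\in F_A(D)).\tag{8}$$

Each $I_j=\varphi_j(F_A(D))$ is an interval. Call $j$ *active* if $I_j$ has length greater than $R$.

Suppose $j$ is active and $x\in I_j$. Choose an interval $I\subset I_j$ of length $R$ containing $x$. For each $x'\in I$, apply (3) at a point $s'\in F_A(D)$ with $\varphi_j(s')=x'$. This gives $q_j(x)\le Kq_j(x')$. By Fubini's theorem,

$$\frac RK\,q_j(x)\le\int_Iq_j(x')\,dx'\le2r\,\mathbb P(|Y_j-x|\le R+r).$$

Hence $\rho_j\ge\theta$ on $I_j$. By (8), at most $|A|$ indices are active.

Applied to the empty face, (8) gives $\rho_j(0)<\theta$. So an active $I_j$ omits zero and has a constant sign. Define

$$A'=\{\operatorname{sign}(I_j)\,e_j:\ j\text{ active}\}.$$

If $j$ is active, the rectified coordinate of the opposite sign vanishes on $F_A(D)$. If $j$ is inactive, then $|\varphi_j|\le R+L\sqrt kD$ on $F_A(D)$, because this set contains a point of norm at most $\sqrt kD$. Every point of $F_A(0)$ is within $\sqrt kD$ of $F_A(D)$. Thus $b_1=R+2L\sqrt kD$ suffices. ∎

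***Proof of Theorem 3.2.*** Set

$$b_2=\sqrt m\,b_1,\quad M=2L^2b_2+1,\quad T_0=\max\{D,L(M+b_2)\},\quad b=\max\{T_0,4L^4,2b_2,1/c_0\}.$$

If $T<T_0$, the claim concerns only $\|s\|\le1$ and holds for any injection. Assume $T\ge T_0$.

*Half-axes.* Apply Lemma A.2 to $A=\{a\}$. Since $\|\varphi(T_0a)\|\ge T_0/L>b_2$, the face $A'$ is nonempty. Write $A'=\{\tau(a)\}$. For $0\le t\le T$,

$$\big\|\varphi(ta)-\varphi(ta)[\tau(a)]\,\tau(a)\big\|\le b_2 .$$

Thus $\varphi(ta)[\tau(a)]\ge t/L-b_2$. By continuity, this quantity equals $M$ at some $t_a\in[M/L,T_0]$. If $a\ne a'$ and $\tau(a)=\tau(a')$, then

$$2b_2\ge\|\varphi(t_aa)-\varphi(t_{a'}a')\|\ge t_a/L\ge M/L^2>2b_2 .$$

This is impossible, so $\tau$ is injective.

*Upper bounds.* Let $A$ be any face. For $a\in A$, we have $t_aa\in F_A(0)$ and $M>b_1$, so $\tau(a)\in A'$. Since $|A'|\le|A|$, it follows that $A'=\tau(A)$. In particular, $\tau(A)$ is a face.

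Every $s$ with $\|s\|_\infty\le T$ lies in $F_{A(s)}(0)$, where $A(s)=\{a:s[a]>0\}$. This proves the bound for half-axes outside the range of $\tau$. By injectivity, it also gives $\varphi(s-s[a]a)[\tau(a)]\le b_1$. The Lipschitz property now yields

$$0\le w_a(s):=\max\{\varphi(s)[\tau(a)]-b_1,\,0\}\le L\,s[a],\tag{9}$$

which implies the upper bound in (2). We also have

$$\Big\|\varphi(s)-\sum_aw_a(s)\tau(a)\Big\|\le b_2.\tag{10}$$

Indeed, the nonzero terms belong to the face $\tau(A(s))$, and each coordinate of the difference has modulus at most $b_1$.

*Surjectivity on faces.* Let $A$ be a face, let $v\in[0,\infty)^A$, and suppose $\rho=\max\{2Lb_2,4L^3\|v\|\}\le T$. We claim that some $s'\in F_A(0)$ has $w_a(s')=v_a$ for all $a\in A$. For the empty face, take $s'=0$.

Otherwise, for $u\in\mathbb R^A$ with $\|u\|\le\rho$, define

$$\bar u=\sum_{a\in A}|u_a|a,\qquad W_a(u)=\operatorname{sign}(u_a)\,w_a(\bar u).$$

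The map $W$ is continuous by (9). When $\|u\|=\rho$, (10) gives $\|W(u)\|\ge\rho/L-b_2\ge\rho/(2L)$. Using (9) again,

$$\langle W(u),u\rangle\ge\|W(u)\|^2/L\ge\rho^2/(4L^3)\ge\langle v,u\rangle .$$

A continuous vector field $G$ on a closed ball about the origin, with $\langle G(u),u\rangle\ge0$ on the boundary, has a zero. This is a standard consequence of Brouwer's theorem (Evans, 2010, §9.1). Hence $W(u)=v$ for some $u$, and $s'=\bar u$ proves the claim.

*Lower bound.* Let $\|s\|\le T/b$. The bound is trivial if $s[a]=0$, so let $a\in A(s)$. Apply the claim to $A=A(s)\setminus\{a\}$ and $v=(w_{a'}(s))_{a'\in A}$. Its hypothesis holds because $2Lb_2\le T_0$ and $4L^3\|v\|\le4L^4\|s\|\le T$.

The resulting $s'$ is orthogonal to $a$, and $w_{a'}(s')=w_{a'}(s)$ for all $a'\ne a$, while $w_a(s')=0$. By (10),

$$s[a]/L\le\|\varphi(s)-\varphi(s')\|\le w_a(s)+2b_2\le\varphi(s)[\tau(a)]+b .\qquad∎$$

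***Proof of Proposition 3.3.*** The half-axis $\tau(a)$ is the unique $c$ for which $\varphi(ta)[c]$ is unbounded on $t\ge0$. We may therefore move the other sources into $Z$ and assume $k=1$. If the claim fails, then after a signed permutation $\tau(1)=e_1$ and $\tau(-1)=e_2$.

For every $D$, both $\varphi_1([D,\infty))$ and $\varphi_2((-\infty,-D])$ contain a positive half-line. By (3), for every $R\ge r$ there is $x_R$ such that $q_j(x)>0$ and $q_j(x')\le Kq_j(x)$ whenever $j\le2$, $x\ge x_R$ and $|x'-x|\le R$. Also $q_j(0)>0$ for all $j$, by (5).

Let $\Gamma_R=[x_R,\infty)^2\times\{0\}$ and $K'=K^2/\prod_{j\ge3}q_j(0)$. Every $y\in\Gamma_R$ satisfies $Q(B(y,r))>0$ and

$$Q(B(y',r))\le K'Q(B(y,r))\qquad(y'\in B(y,R)).\tag{11}$$

The curve $\varphi(\mathbb R)$ stays within bounded distance of $\Gamma_R$. So $\psi$ is unbounded above and below on this connected set, and takes every real value there.

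Put $r'=L\sqrt m\,r$. Given $t>0$, take $R=L(t+2r')+r$ and $y\in\Gamma_R$ with $\psi(y)=t$. The nonempty set $h^{-1}(B(y,r))$ lies in $[t-r',t+r']\times G$, where $G$ is its projection onto the $z$ coordinates. The diameter of $G$ is at most $2r'$.

The set $E=h([-r',r']\times G)$ lies in $B(y,R)$ and has diameter at most $4Lr'$. It is therefore covered by $N$ boxes $B(y',r)$ with $y'\in E$, where $N$ does not depend on $t$. Since $Q$ is the law of $Y$, (11) and the independence of $S$ and $Z$ give

$$\mathbb P(|S|\le r')\,\mathbb P(Z\in G)\le NK'Q(B(y,r))\le NK'\,\mathbb P(|S-t|\le r')\,\mathbb P(Z\in G).$$

Here $\mathbb P(Z\in G)\ge Q(B(y,r))>0$. Cancelling it and letting $t\to\infty$ gives a contradiction. ∎

***Proof of Corollary 3.4.*** By Proposition 3.3, we may assume $\tau(\pm e_i)=\pm e_i$. For $s_i\ge0$, applying (2) to both half-axes gives

$$s_i/L-2b\le h_i(s,0)\le Ls_i+b .$$

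The case $s_i\le0$ is symmetric. The function $\operatorname{arsinh}$ is 1-Lipschitz and satisfies $|\operatorname{arsinh}(Lt)-\operatorname{arsinh}t|\le\log L$. This proves the first bound at $z=0$, and Theorem 3.2 gives the second. Changing $z$ moves each output by at most $L\|z\|$. ∎

***Proof of Theorem 3.5.*** Measure-preserving flows are a known source of spurious ICA solutions (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022). We need one that tilts an entire half-axis while keeping bounded distortion.

*The tail of $S_1$.* Let $p_i=e^{-V_i}$, $\bar F_i(t)=\mathbb P(S_i>t)$, $\Lambda=-\log\bar F_1$ and $\mu=1/\Lambda'=\bar F_1/p_1$. For large $t$, write $\Delta(u)=V_1(t+u)-V_1(t)$. Convexity gives $\mu(t)=\int_0^\infty e^{-\Delta(u)}du\le1/V_1'(t)$, and

$$\mu'(t)=\mu(t)V_1'(t)-1=-\int_0^\infty\big(V_1'(t+u)-V_1'(t)\big)e^{-\Delta(u)}du .$$

By Definition 2.3, the difference in the integrand lies in $[0,C\Delta(u)/t]$. Changing variables to $\Delta$ gives $|\mu'(t)|\le C/(tV_1'(t))$. Hence $\mu V_1'\to1$, and $t|\mu'(t)|\le2C\mu(t)$ for large $t$. On a half-line, $\mu$ is therefore bounded and Lipschitz, and it varies by a bounded factor over each interval $[t/2,2t]$. In particular, for some $c'>0$,

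$$\min\{\Lambda(t)-\Lambda(t/2),\ \Lambda(2t)-\Lambda(t)\}\ge c'\,tV_1'(t).\tag{12}$$

*A change of coordinates.* Put $U=V_2-V_2(0)$. On $\Omega=\{(w,x):w>w_0,\ |x|<3cw\}$, define

$$\Theta(w,x)=(s_1,x),\qquad \Lambda(s_1)=\Lambda(w)-U(x).$$

For $c\le1/3$, we have $|U(x)|\le C'cwV_1'(w)$ on $\Omega$. Take $c$ small and $w_0$ large. By (12), $s_1$ is then well defined and lies in $[w/2,2w]$.

The map $\Theta$ is a locally bi-Lipschitz homeomorphism onto an open set. Almost everywhere,

$$\partial_ws_1=\mu(s_1)/\mu(w),\qquad \partial_xs_1=-\mu(s_1)U'(x).$$

Both derivatives are bounded, and the first is bounded away from zero. So the local Lipschitz constants of $\Theta$ and $\Theta^{-1}$ are uniformly bounded. The definition of $\Theta$ can be written as

$$\bar F_1(s_1)\,p_2(x)=\bar F_1(w)\,p_2(0).\tag{13}$$

Differentiating in $w$ shows that the source law has density $p_2(0)p_1(w)$ in the coordinates $(w,x)$.

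*The flow.* Choose a smooth $\chi$ equal to one on $[-c,c]$ and supported in $[-2c,2c]$. Choose a smooth $\eta$ equal to zero below $2w_0$ and one above $3w_0$. The function $\alpha(w,x)=w\chi(x/w)\eta(w)$ has bounded first and second derivatives. Therefore

$$v=\big(\mu(w)\,\partial_x\alpha,\ \alpha-\mu(w)\,\partial_w\alpha\big)$$

is a globally Lipschitz $C^1$ vector field whose support lies in $\Omega$. With $H=\bar F_1(w)\alpha$, we have $p_1(w)v=(\partial_xH,-\partial_wH)$, which is divergence-free. By Grönwall's inequality and Liouville's theorem, the time-$\delta$ flow $\Phi_\delta$ is bi-Lipschitz and preserves $p_1(w)\,dw\,dx$.

Set $h=\Theta\circ\Phi_\delta\circ\Theta^{-1}$ on $\Theta(\Omega)$, and let $h$ be the identity elsewhere. This bijection preserves the source law. It is the identity outside $\Theta(\operatorname{supp}v)$, which is closed because $s_1\ge w/2$. Thus $h$ and $h^{-1}$ are locally Lipschitz on $\mathbb R^2$ with a uniform constant, and hence globally Lipschitz.

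Take $0<\delta\le c/2$. For large $w$ and $|x|\le cw/2$,

$$\Phi_\delta(w,x)=\big(w,\ x+\delta(w-\mu(w))\big).$$

Since $\Theta(t,0)=(t,0)$, we obtain $h_1(t,0)\ge t/2$ and $h_2(t,0)\ge\delta t/2$ for large $t$.

*Ranks.* Let $(t,x)$ be the sample with the largest first coordinate, and let $y=h(t,x)$. In probability, $t\to\infty$, $x$ is bounded, and $n\bar F_1(t)$ is bounded away from zero. The $w$ coordinate of this sample is $t+O_P(1)$. So $y_2\in[\delta t/2,2\delta t]$ with probability tending to one.

The flow leaves $w$ unchanged here, so (13) gives $\bar F_1(y_1)/\bar F_1(t)=p_2(x)/p_2(y_2)\to\infty$. Integrating $p_2$ over $[y_2,y_2+1]$ and using (12), we also have

$$\bar F_2(y_2)\ge p_2(0)\,e^{-C'(2\delta t+1)V_1'(t)},\qquad \bar F_1(t)\le e^{-c'tV_1'(t)} .$$

If $\delta$ is small enough, then $n\bar F_j(y_j)\to\infty$ in probability for both $j$. At the $\ell$-th largest value of output $j$, the quantity $n\bar F_j$ is $O_P(1)$, because $h$ preserves the law. Hence $y_j$ is not among the $\ell$ largest values. Since $y_j\to\infty$, it is not among the $\ell$ smallest either. ∎

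***Proof of Corollary 3.6.*** For $V(t)=(1+t^2)^{\beta/2}$,

$$V'(t)\sim\beta t^{\beta-1},\qquad \frac{tV''(t)}{V'(t)}=\frac{1+(\beta-1)t^2}{1+t^2}.$$

If every $\beta_i<1$, the densities are long-tailed and Corollary 3.4 applies. Otherwise, relabel so that $\beta_1\ge\max\{1,\beta_2\}$. Apply Theorem 3.5 to the first two sources and leave the others unchanged. Two outputs are then unbounded along one source axis, which violates Definition 2.1. ∎

***Proof of Corollary 4.1.*** Write $U=\langle a,S\rangle$, $W=\langle\tau(a),Y\rangle$, $\gamma(t)=\langle\tau(a),\varphi(ta)\rangle$ and $b'=\sqrt m\,b$. By Theorem 3.2, $\gamma(t)\to\infty$ and $\|\varphi(ta)-\gamma(t)\tau(a)\|\le b'$ for $t\ge0$. Thus $|\gamma(t+u)-\gamma(t)|\ge u/L-2b'$ for $t,u\ge0$. On the connected set $\{t\ge0,\ u>2Lb'\}$, this difference never vanishes, so it is positive. Consequently, for $t,t',x\ge0$,

$$\gamma(t')\ge\gamma(t)-x\quad\Longrightarrow\quad t'\ge t-L(x+2b').\tag{14}$$

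Let $U_{(l)}$ be the $l$-th largest value of $U$, and let $p_U$ be the density of $U$. Fix $l$ and $M>0$. Given $U_{(l)}=u$, the probability that some lower-ranked sample has $U+\xi\ge u-M$ is at most

$$\frac{n\,\mathbb P(|U-u|\le M+\xi)}{\mathbb P(U<u)}\le\frac{C_M\,n\,p_U(u)}{\mathbb P(U<u)},\tag{15}$$

by (6) and the exponential moment of $\xi$. Long tails imply $p_U(u)=o(\mathbb P(U>u))$. Also $U_{(l)}\to\infty$, and $n\mathbb P(U>u)$ evaluated at $u=U_{(l)}$ is $O_P(1)$. So (15) tends to zero in probability.

We now use induction on $l\le\ell$. Let $i$ and $i'$ index the samples of rank $l$ for $U$ and $W$ respectively, with ties broken by index. The variables $\zeta$ and $S-Ua$ are independent of $U$, so

$$W^{i}\ge\gamma(U_{(l)})-O_P(1).$$

Suppose the first $l-1$ ranks agree but $i'\ne i$. Then $i'$ has rank below $l$ for $U$, and $W^{i'}\ge W^i$. With probability tending to one, $W^i>0$, so $W^{i'}=\gamma(t')$ for some $t'\ge0$. By (14), $t'\ge U_{(l)}-O_P(1)$.

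The other coordinates of $Y$ are independent of $W$, so $\|Y^{i'}-\varphi(t'a)\|=O_P(1)$. Applying $\psi$ gives

$$U^{i'}+\xi^{i'}\ge\langle a,\psi(Y^{i'})\rangle\ge U_{(l)}-O_P(1).$$

By (15), the probability of this event tends to zero. ∎

***Proof of Corollary 4.2.*** For $0<\nu_i\le1$, the density $p_i$ is largest at zero, $|(\log p_i)'(t)|\le4/(1+|t|)$, and

$$\int_{-R}^Rp_i\le2p_i(0)\operatorname{arsinh}R\le4p_i(0)\log(2+R).$$

All these densities therefore share the profile $\omega(t)=4/\max\{1,t\}$, $\kappa=4$. Translating $h$ does not change quantiles, so assume $h(0)=0$. Corollary 3.4, with $\sigma=1$, gives $|\operatorname{arsinh}h_i(s)-\operatorname{arsinh}s_i|\le C$ for all $s$, where $C=C(d,L)$.

It follows that $G_i(h_i(s))$ lies between the two probabilities $\mathbb P(\operatorname{arsinh}S_i\le\operatorname{arsinh}s_i\pm2C)$. The density of $\operatorname{arsinh}S_i$ is proportional to $\cosh^{-\nu_i}$. It is at most $\nu_i/2$, since $\int\cosh^{-\nu_i}x\,dx\ge\int e^{-\nu_i|x|}dx=2/\nu_i$. This proves the quantile bound.

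Both $S_i$ and $Y_i$ have densities, so their Spearman correlation equals $1-6\,\mathbb E\big[(G_i(Y_i)-F_i(S_i))^2\big]$. ∎

## B Example of an unavoidable multiplicative ambiguity

Take two sources with densities proportional to $(1+t^2)^{-(1+\nu_i)/2}$, where $\nu_i>0$, and let $p$ be their joint density. Choose a nonzero smooth $u_0$ with compact support in $(1,2)^2$, and set

$$u(s)=\sum_{n\ge0}4^nu_0(2^{-n}s),\qquad v=p^{-1}\big(\partial_2(pu),-\partial_1(pu)\big).$$

On the square $(2^n,2^{n+1})^2$, the derivatives of $u$ of order $j\le2$ are $O(2^{(2-j)n})$. Those of $\log p$ of order $j=1,2$ are $O(2^{-jn})$. Hence $v$ is globally Lipschitz. Since $pv$ is divergence-free, its time-$\delta$ flow $h$ is smooth, bi-Lipschitz and preserves $p$.

The rescaled fields $2^{-n}v(2^n\cdot)$ converge in $C^1$ on $[1,2]^2$. Their limit is the field built in the same way from $u_0$ and $p_\infty(s)=s_1^{-1-\nu_1}s_2^{-1-\nu_2}$. Its first component is nonzero at some point $x$, because $p_\infty u_0$ is nonzero and compactly supported. For small fixed $\delta>0$, we therefore have

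$$\lim_{n\to\infty}\frac{h_1(2^nx_1,2^nx_2)}{2^nx_1}\ne1,\qquad h_1(2^nx_1,0)=2^nx_1 .$$

Thus $h_1(s)$ is not asymptotic, uniformly in $s_2$, to any function of $s_1$. The bounded factor in Theorem 3.2 cannot be replaced by $1+o(1)$, even after reparametrizing each source.
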